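# CONVERGENCE TO SUBJECTIVE EQUILIBRIUM: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalai and Lehrer study discounted repeated games with finitely many actions, countably many privately observed outcomes, and bounded payoffs. They show that play approaches subjective correlated equilibrium if each player optimizes against his beliefs and the true distribution of his observations is absolutely continuous with respect to the believed one. Their proof cites the Blackwell–Dubins theorem on merging of opinions.

We prove their result directly and under the same assumptions, with no densities, martingales, or law of large numbers. By the Cauchy–Schwarz inequality, a certain sequence of nonnegative numbers is nonincreasing. Its distance from its limit controls all later forecast errors at once.

## 1. Introduction

A player in the model of Kalai and Lehrer (1993a) need not know the game or his opponents. He holds a conjecture about how his own outcomes respond to his own actions, and he optimizes against it. The main theorem of that paper (Theorem 4.4.1, with its one-person version, Theorem 3.1) assumes that no player's conjecture gives probability zero to an event, observable to him, whose true probability is positive. It concludes that late play is approximately a subjective equilibrium: the players still optimize, and with high probability their forecasts of their entire future are nearly right.

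The difficulty lies in the accuracy of the forecasts, which Kalai and Lehrer obtain from Blackwell and Dubins (1962). This paper replaces that theorem, and the martingale theory beneath it, by one comparison of partitions.

Give each event a *weight*, the geometric mean of its true and its believed probability. Cutting an event into pieces never increases the total weight. So the total weight of the histories of length $t$ decreases to a limit. A history after which the forecast is wrong can be cut so that a fixed fraction of its weight is lost. Late in the game there is almost no weight left to lose, so the histories at which the forecast next goes wrong have little weight in total. Absolute continuity turns little weight into little probability.

Earlier proofs of merging take one of two routes. Blackwell and Dubins form the Radon–Nikodym density of one measure with respect to the other. They then apply martingale convergence, together with a limit theorem for conditional expectations in which both the function and the $\sigma$-algebra vary. Their result covers general observation spaces, which the game model does not need and which we do not treat. The treatment in Kalai and Lehrer (1993b) also rests on the density and its martingale; see Kalai and Lehrer (1994) for related notions of merging.

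The second route turns lasting disagreement into an infinite sequence of bets. Miller and Sanchirico (1999) construct uncorrelated bets that each side is sure to win on average in the long run. Vovk (2023), the work closest to ours, considers a more general forecasting protocol with finitely many observations. He builds two capital processes whose geometric mean grows by a fixed factor whenever a disagreement is settled, and he mixes these over levels of disagreement. His reduction to finite horizons uses martingale convergence. Passing from his statement to that of Blackwell and Dubins uses the almost sure boundedness of nonnegative martingales.

The ingredients of our argument are known. The total weight is the Hellinger affinity, used to study absolute continuity by Kakutani (1948) and by Kabanov, Liptser and Shiryaev (1977). That a disagreement costs a fixed fraction of the affinity within a finite horizon is the mechanism of Vovk's proof. Stopping at the first bad history is the usual device of maximal inequalities. Waiting until a monotone function of partitions has nearly stopped moving is familiar from the regularity lemma of Szemerédi (1978).

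What we add is the observation that, combined in this way, these ingredients require only one disagreement on each path. No bets have to be chained, and no random process has to be shown to converge or to stay bounded. Beyond countable additivity, the proof uses the Cauchy–Schwarz inequality and the monotone class theorem.

## 2. Examples and Intuition

Two small examples show what the weights measure and where absolute continuity enters.

**Example 2.1 (An Arm That Always Pays):** A player chooses repeatedly between two arms. The left arm is known to pay 0. The right arm in fact always pays 1. The player gives probability $1/2$ to this, and probability $1/2$ to its paying 0 or 1 by independent fair coin tosses. He optimally uses the right arm forever.

Only one history of length $t$ can occur, and he gives it probability $(1+2^{-t})/2$. The total weight at time $t$ is therefore
$$W_t=\sqrt{(1+2^{-t})/2},$$
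which decreases to $\sqrt{1/2}$. His largest error in forecasting a future event is his posterior probability of the coin, $1/(1+2^t)$. The error and the weight still to be lost vanish together.

**Example 2.2 (A Dogmatic Player):** Keep the same arms, but let the player be certain that the right arm is a fair coin. Now $W_t=2^{-t/2}$. This sequence also converges, yet he never learns. The history that occurs has little weight only because he considers it unlikely, while its true probability stays at one. Absolute continuity excludes exactly this situation.

## 3. Convergence for a Single Decision Maker

We recall the model of Kalai and Lehrer (1993a). There are a finite set of actions $A$, a countable set of outcomes $C$, a bounded utility function $u:A\times C\to\mathbf R$, and a discount parameter $0<\lambda<1$.

A *history* of length $t\ge0$ is an element of $(A\times C)^t$, and a *play path* is an element of $Z=(A\times C)^\infty$. A history also stands for the set of paths that begin with it, and these sets generate the $\sigma$-algebra of events. A *finite-horizon event* is a union of histories of one common length.

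A *strategy* $f$ gives the probability $f|_h(a)$ of action $a$ after history $h$. An *environment response function* $e$ gives the probability $e|_{ha}(c)$ that outcome $c$ then follows. Together they determine a distribution $\mu_{f,e}$ on $Z$ by
$$\mu_{f,e}(hac)=\mu_{f,e}(h)\,f|_h(a)\,e|_{ha}(c).\tag{1}$$
Let $u(f,e)$ be the expectation of $\sum_{t\ge1}\lambda^{t-1}u(a^t,c^t)$ under this distribution.

The continuations of $f$ and $e$ after $h$ are defined by $f_h|_{\bar h}=f|_{h\bar h}$ and $e_h|_{\bar ha}=e|_{h\bar ha}$. By (1), if $\mu_{f,e}(h)>0$ then $\mu_{f_h,e_h}$ is the conditional distribution, under $\mu_{f,e}$, of the play following $h$.

Below, $e$ is the true environment and $\tilde e$ is the player's belief.

**Definition 3.1:** Two distributions $\nu,\tilde\nu$ are *$\epsilon$-close* if $|\nu(D)-\tilde\nu(D)|\le\epsilon$ for all events $D$.

**Definition 3.2:** A strategy $f$ is an *$\epsilon$-subjective equilibrium* in $e$ relative to $\tilde e$ if it satisfies:

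1. *Subjective Optimization:* $f$ maximizes $u(\cdot,\tilde e)$.
2. *$\epsilon$-Belief-Confirmation:* $\mu_{f,e}$ and $\mu_{f,\tilde e}$ are $\epsilon$-close.

**Definition 3.3:** The pair $(f,\tilde e)$ is *compatible* with $(f,e)$ if $\mu_{f,e}\ll\mu_{f,\tilde e}$, that is, if every event that is null under $\mu_{f,\tilde e}$ is null under $\mu_{f,e}$.

**Remark 3.1 (Two Standard Facts):**

A. *Closeness need only be checked on finite-horizon events.* These events form an algebra that generates all events. The class of events $D$ with $|\nu(D)-\tilde\nu(D)|\le\epsilon$ is closed under limits of monotone sequences. By the monotone class theorem, a class with this closure property that contains an algebra also contains the $\sigma$-algebra it generates.

B. *If $\mu\ll\tilde\mu$ and $\tilde\mu(V_t)\to0$, then $\mu(V_t)\to0$.* Otherwise, pass to a subsequence with $\mu(V_t)\ge\delta>0$ and $\sum_t\tilde\mu(V_t)<\infty$. Then $\bigcap_s\bigcup_{t\ge s}V_t$ has $\tilde\mu$-probability zero and $\mu$-probability at least $\delta$, a contradiction.

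**Theorem 3.1 (Kalai and Lehrer):** *Suppose that $f$ maximizes $u(\cdot,\tilde e)$ and that $(f,\tilde e)$ is compatible with $(f,e)$. Given $\epsilon>0$, there is a time $T$ for which the following event has $\mu_{f,e}$-probability greater than $1-\epsilon$: at every history $h$ of length at least $T$ along the play path, $f_h$ is an $\epsilon$-subjective equilibrium in $e_h$ relative to $\tilde e_h$.*

**Proof:** Write $\mu=\mu_{f,e}$ and $\tilde\mu=\mu_{f,\tilde e}$. There are countably many histories, so $\mu$-almost every path passes only through histories with $\mu(h)>0$. By compatibility, these also have $\tilde\mu(h)>0$.

*Belief-Confirmation.* Define the weight of an event by
$$w(E)=\sqrt{\mu(E)\,\tilde\mu(E)},$$
and the weight of a countable partition of $Z$ as the sum of the weights of its cells. By the Cauchy–Schwarz inequality,
$$\sum_j\sqrt{x_jy_j}\le\sqrt{\Big(\sum_jx_j\Big)\Big(\sum_jy_j\Big)}\qquad(x_j,y_j\ge0),\tag{2}$$
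so refining a partition never increases its weight. Let $W_t$ be the weight of the partition into histories of length $t$. Then $1=W_0\ge W_1\ge\cdots\ge0$, and $W_t$ has a limit $W_\infty$.

Call $h$ *bad* if $\mu(h)>0$ and the distributions $\mu(\cdot|h)$ and $\tilde\mu(\cdot|h)$ are not $\epsilon$-close. For a bad $h$, Remark 3.1A gives a finite-horizon event $D$ such that $p=\mu(D|h)$ and $q=\tilde\mu(D|h)$ differ by more than $\epsilon$. Cutting $h$ into $h\cap D$ and $h\setminus D$ multiplies its weight by
$$\sqrt{pq}+\sqrt{(1-q)(1-p)}\;\le\;\sqrt{(p+1-q)(q+1-p)}\;=\;\sqrt{1-(p-q)^2}\;\le\;1-\frac{\epsilon^2}{2},\tag{3}$$
where the first inequality is again (2).

Let $B_T$ be the event that the path meets a bad history of length at least $T$. On each such path take the first one, and let $F_T$ be the set of histories so obtained. They are disjoint, and their union is $B_T$.

Take any finite $F\subseteq F_T$. Refine the partition into histories of length $T$ by making each $h\in F$ a separate cell, keeping what remains of each old cell as a cell. Then cut each $h\in F$ as in (3). The resulting partition has weight at most $W_T-\frac{\epsilon^2}{2}\sum_{h\in F}w(h)$. Only finitely many finite-horizon cuts were made, so for large $s$ the histories of length $s$ refine this partition. Its weight is therefore at least $W_s\ge W_\infty$. As $F$ was arbitrary,
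$$\sum_{h\in F_T}w(h)\le\frac{2}{\epsilon^2}\,(W_T-W_\infty).\tag{4}$$

Let $U_T$ be the union of the $h\in F_T$ with $\mu(h)\le\tilde\mu(h)$, and let $V_T$ be the union of the others. The smaller of two nonnegative numbers is at most their geometric mean, so by (4),
$$\mu(U_T)+\tilde\mu(V_T)\le\sum_{h\in F_T}w(h)\longrightarrow0\qquad(T\to\infty).$$
By Remark 3.1B, also $\mu(V_T)\to0$. Hence $\mu(B_T)=\mu(U_T)+\mu(V_T)\to0$. Choose $T$ with $\mu(B_T)<\epsilon$. On almost every path outside $B_T$, $\epsilon$-belief-confirmation holds at all times from $T$ on.

*Subjective Optimization.* Let $h$ have length $t$ and $\tilde\mu(h)>0$. Let $g$ be a strategy that agrees with $f$ except at $h$ and its extensions, where $g_h$ is arbitrary. The change affects neither the probability of reaching $h$ nor the play outside $h$. Thus
$$0\ge u(g,\tilde e)-u(f,\tilde e)=\lambda^t\,\tilde\mu(h)\,\big[u(g_h,\tilde e_h)-u(f_h,\tilde e_h)\big].$$
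So $f_h$ maximizes $u(\cdot,\tilde e_h)$ at every history along $\mu$-almost every path. //

**Remark 3.2 (Merging and an Explicit Bound):** The proof shows that $\mu(B_T)\to0$ for every $\epsilon>0$. Taking $\epsilon=1,\frac12,\frac13,\dots$ gives almost sure merging in total variation, which is the Blackwell–Dubins conclusion for this model. If the belief contains a grain of truth, meaning $\tilde\mu\ge\alpha\mu$ for some $\alpha>0$, then $w(h)\ge\sqrt\alpha\,\mu(h)$, and (4) gives directly
$$\mu(B_T)\le\frac{2\,(W_T-W_\infty)}{\epsilon^2\sqrt\alpha}.$$

## 4. Multi-Person Convergence

The passage from one player to many is that of Kalai and Lehrer. We supply the details.

### 4.1 The Repeated Game and the Individual Environments

Each player $i=1,\dots,n$ has his own $A_i,C_i,u_i,\lambda_i$ as in Section 3. In each period the players choose actions simultaneously, and the action vector $a$ produces an outcome vector $c$ with probability $\Pi_a(c)$. Player $i$ sees only his own actions and outcomes. These form his individual history $h_i$, on which his strategy depends. A strategy vector $f$ determines a distribution $\mu_f$ on joint play paths by
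$$\mu_f(hac)=\mu_f(h)\Big(\prod_jf_j|_{h_j}(a_j)\Big)\Pi_a(c).$$

The true environment $e_i$ of player $i$ is induced by the others' strategies $f_{-i}$. Choose a strategy $g_i$ for which $h_ia_i$ has positive probability under $(g_i,f_{-i})$. Then $e_i|_{h_ia_i}(c_i)$ is the conditional probability that his next outcome is $c_i$, given $h_ia_i$. If there is no such $g_i$, the distribution $e_i|_{h_ia_i}$ is arbitrary.

The choice of $g_i$ does not matter. It enters the probabilities of $h_ia_ic_i$ and of $h_ia_i$ only through a common factor, the product of the probabilities of player $i$'s own actions. We may thus take $g_i=f_i$ whenever $\mu_f(h_ia_i)>0$, which gives
$$\mu_f(h_ia_ic_i)=\mu_f(h_i)\,f_i|_{h_i}(a_i)\,e_i|_{h_ia_i}(c_i).$$
If $\mu_f(h_ia_i)=0$, both sides vanish. This is the recursion (1), so we have proved the following.

**Proposition 4.1.1:** *Under $\mu_f$, the individual play path of player $i$ has distribution $\mu_{f_i,e_i}$.*

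### 4.2 Convergence to Subjective Correlated Equilibrium

Let $\tilde e_i$ be the belief of player $i$. In the game that begins after period $t$, past play acts as a correlation device. The *messages* $m_i$ of player $i$ are his individual histories of length $t$ that have positive probability, and the message vector is drawn according to $\mu_f$.

Write $f_{m_i}$, $e_{m_i}$ and $\tilde e_{m_i}$ for the continuations of $f_i$, $e_i$ and $\tilde e_i$ after $m_i$. By Proposition 4.1.1, $\mu_{f_{m_i},e_{m_i}}$ is the true distribution of the player's future given his message.

**Definition 4.2.1:** Play from time $t$ on is a *subjective correlated $\epsilon$-equilibrium* if it satisfies:

1. *Subjective Optimization:* $f_{m_i}$ maximizes $u_i(\cdot,\tilde e_{m_i})$ for each player $i$ and each message $m_i$.
2. *Correlated $\epsilon$-Belief-Confirmation:* the message vectors for which $\mu_{f_{m_i},e_{m_i}}$ and $\mu_{f_{m_i},\tilde e_{m_i}}$ are $\epsilon$-close for all $i$ have total probability greater than $1-\epsilon$.

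**Theorem 4.2.1 (Kalai and Lehrer's Theorem 4.4.1):** *Suppose that, for each player $i$, the strategy $f_i$ maximizes $u_i(\cdot,\tilde e_i)$ and $(f_i,\tilde e_i)$ is compatible with $(f_i,e_i)$. Given $\epsilon>0$, there is a time $T$ such that, for all $t\ge T$, play from time $t$ on is a subjective correlated $\epsilon$-equilibrium.*

**Proof:** By Proposition 4.1.1 and compatibility, each message $m_i$ has positive probability under $\mu_{f_i,\tilde e_i}$. The last paragraph of the proof of Theorem 3.1 then gives condition 1.

Apply Theorem 3.1 to each player with $\epsilon/n$ in place of $\epsilon$, and let $T$ be the largest of the $n$ resulting times. By Proposition 4.1.1, each player's exceptional event has $\mu_f$-probability less than $\epsilon/n$. Their union has probability less than $\epsilon$. Outside it, the forecasts of all players are $\epsilon$-close to the truth at all times $t\ge T$ simultaneously. This gives condition 2. //

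**Remark 4.2.1 (Initial Correlation):** Kalai and Lehrer note that the game may itself begin with a countable correlation device, with the two hypotheses holding after each initial message of positive probability. This case follows as well. For each player, choose finitely many initial messages whose total probability exceeds $1-\epsilon/(2n)$. Apply Theorem 3.1 with $\epsilon/(2n)$ after each of them, and take the largest time. Each player's exceptional event again has probability less than $\epsilon/n$.

**Remark 4.2.2 (Histories That Cannot Occur):** Messages are taken to have positive probability, as in Proposition 4.2.2 of Kalai and Lehrer (1993a). The theorem requires this reading. Consider one player with correct beliefs and two actions that pay 1 and 0. It is optimal for him to use the first action as long as he has never used the second, and the second otherwise. This strategy is not optimal after the null histories in which he has used the second action.
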